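# HOW MANY PRODUCT KERNELS REMOVE THE CURSE OF DIMENSIONALITY?

Claude

*Autonomous unpublished manuscript*

*Abstract:* A function of $d$ variables with dominating mixed derivatives of order $r$ can be estimated at the univariate rate, up to a logarithm. At noise level $\epsilon$, the standard representation of an optimal estimator as a sum of product kernels has of order $[\log(\epsilon^{-1})]^{d-1}$ terms. We determine what can be achieved with $m$ terms. Uniformly in $m\le\log(\epsilon^{-1})$, the smallest maximal risk has the exact order
$$(m^{d-1}\epsilon^2)^{2r/(2r+1+(d-1)/m)}.$$
Thus $m$ product kernels reduce the dimension from $d$ to $1+(d-1)/m$, and in every dimension of order $\log(\epsilon^{-1})$ of them are necessary and sufficient for the minimax rate. An optimal estimator is obtained by polynomial extrapolation. We also find the exact rate for products of $m\times m$ matrix-valued kernels. It has the same exponent, but is better by a power of the logarithm for intermediate $m$.

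*Key words and phrases:* Combination technique, dominating mixed derivatives, extrapolation, optimal rate of convergence, product kernel, separation rank, tensor train.

## 1. Introduction

The simplest multivariate smoother applies a univariate smoother along each axis in turn. Its kernel is a product, which makes it fast to compute; the sandwich smoother of Xiao, Li and Ruppert (2013) is an example. Whether it is statistically adequate depends on the smoothness class.

Neumann (2000) studied tensor product wavelet estimators in two kinds of classes. In anisotropic Besov classes with integrability indices at least two, his Remark 1 observes that one product kernel does as well as the wavelet estimator. In classes with dominating mixed derivatives, he obtained the minimax rate $(\epsilon^2[\log(\epsilon^{-1})]^{d-1})^{2r/(2r+1)}$ by projecting onto a hyperbolic cross. His Remark 3 points out that a kernel estimator with this rate would have to be rather complicated.

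We ask how complicated it has to be, measured by the number $m$ of product kernels of which it is the sum. The best answer known to us comes from the formula of Smolyak (1963), in the form of the combination technique (Griebel, Schneider and Zenger (1992), Wasilkowski and Woźniakowski (1995)). It writes the hyperbolic projection as a signed sum of product projections, and their number is of order $[\log(\epsilon^{-1})]^{d-1}$. Geometrically, it covers a simplex of resolution levels by boxes.

In the plane this is a staircase covering a triangle, and the number of terms is the rank of a matrix. Our subject is $d\ge3$, where the geometric picture turns out to be misleading. With $m$ boxes, the dimension appearing in the rate exceeds one by at least a multiple of $m^{-1/(d-1)}$. With $m$ general product kernels the excess is exactly $(d-1)/m$. For instance, $d-1$ product kernels give the bivariate rate in any dimension. We find the exact order of the risk over the whole range from a single kernel to the minimax rate.

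Other estimators under mixed smoothness include tensor product splines (Lin (2000)), hyperbolic wavelet selection (Akakpo (2017)) and the kernel density estimators of Cleanthous, Georgiadis and Porcu (2019). To our knowledge, this work does not address the number of product terms needed. Low-rank approximation in these classes is studied by Griebel, Harbrecht and Schneider (2022) and, statistically, by Michel and Nouy (2022). There the restriction is on the rank of the approximating *function*. Ours is on the *smoothing operator*: it is the separation rank of Beylkin and Mohlenkamp (2002).

The algebraic device in our upper bound is old. Interpolation in an auxiliary parameter underlies the theory of border rank (Bini (1980)), Ben-Or's formula for elementary symmetric polynomials (see Nisan and Wigderson (1997)), and the representation of the Laplacian by Beylkin and Mohlenkamp (2002). Our main work is the matching lower bound, which holds for arbitrary square integrable factors.

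Section 2 treats sums of product kernels. Section 3 compares them with the combination technique and with matrix-valued kernels. Section 4 discusses the scope of the results. The proofs are in Section 5, and a lemma on spaces with two norms is in the Appendix.

## 2. Sums of Product Kernels in Classes with Dominating Mixed Derivatives

We observe
$$dY(x)=f(x)\,dx+\epsilon\,dW(x),\qquad x\in(0,1)^d,$$
where $W$ is a Brownian sheet and $d\ge3$. Throughout,
$$D=d-1,\qquad L=\log(\epsilon^{-1}),\qquad d_m=1+D/m,$$
and $\epsilon\le\epsilon_0$. The number $\epsilon_0$, the positive constants $c,C$, and the constants implied by $\asymp$ depend only on the function class. In particular, they never depend on $m$.

Let $(e_n)_{n\ge1}$ be an orthonormal basis of $L_2(0,1)$. For $n\in\mathbb N^k$, put $e_n=e_{n_1}\otimes\cdots\otimes e_{n_k}$ and $w(n)=n_1\cdots n_k$. The symbol $\mathcal F$ denotes either the ellipsoid
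$$\mathcal E=\Big\{f:\ \sum_{n\in\mathbb N^d}w(n)^{2r}\langle f,e_n\rangle^2\le K^2\Big\},\qquad r>0,$$
or, for integer $r$, Neumann's class
$$\mathcal F_r^{(d)}(K)=\Big\{f:\ \sum_{0\le r_1,\dots,r_d\le r}\|\partial_1^{r_1}\cdots\partial_d^{r_d}f\|_{L_2}\le K\Big\}.$$
The latter contains an ellipsoid $\mathcal E$ in the trigonometric basis. By Lemma 3.2 of Neumann (2000), it is contained in an ellipsoid $\mathcal E$ in a boundary-corrected wavelet basis with $r+1$ vanishing moments, enumerated level by level. We use the first basis for lower bounds and the second for upper bounds. It therefore suffices to treat $\mathcal E$.

Let $\mathcal S_m$ be the set of estimators
$$\widehat f(x)=\int A(x,y)\,dY(y),\qquad A(x,y)=\sum_{\nu=1}^m\prod_{k=1}^dA_{\nu k}(x_k,y_k),\tag{2.1}$$
with arbitrary real deterministic $A_{\nu k}\in L_2((0,1)^2)$, which may depend on $\epsilon$. Let $\mathcal T_m$ be the set obtained with
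$$A(x,y)=\mathbf A_1(x_1,y_1)\cdots\mathbf A_d(x_d,y_d),\tag{2.2}$$
where the factors are matrices of sizes $1\times m,\ m\times m,\dots,\ m\times1$ with square integrable entries. This is the tensor train format of Oseledets (2011). Taking diagonal inner factors shows that $\mathcal S_m\subseteq\mathcal T_m$. For a set $\mathcal A$ of estimators, write
$$R_\epsilon(\mathcal A)=\inf_{\widehat f\in\mathcal A}\sup_{f\in\mathcal F}E\|\widehat f-f\|_{L_2}^2 .$$

### 2.1. A lower bound for every number of terms

Identify a kernel $A$ with its integral operator, and let $M(n)=\langle Ae_n,e_n\rangle$. The array $M$ inherits the form (2.1) or (2.2), with $n_k$ in place of $(x_k,y_k)$. We denote its $\ell_2$ norm by $\|M\|$, and we say that it has *resolution* $N$ if
$$|1-M(n)|\le(w(n)/N)^r\quad\text{for all }n.$$
The risk equals $\|Af-f\|_{L_2}^2+\epsilon^2\|A\|_{L_2}^2$. Testing with $f=Kw(n)^{-r}e_n$ shows that the maximal risk is at least $K^2N^{-2r}$ unless $M$ has resolution $N$. It is always at least $\epsilon^2\|M\|^2$. Conversely, if $M$ has resolution $N$, the kernel $\sum_nM(n)e_n(x)e_n(y)$ has maximal risk at most
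$$K^2N^{-2r}+\epsilon^2\|M\|^2.\tag{2.3}$$
We thus have to minimize $\|M\|$ at a given resolution.

This leads to a problem about partitions. Let $\mathcal P_1,\dots,\mathcal P_D$ and $\mathcal Q_2,\dots,\mathcal Q_D$ be partitions of $[0,T)$, each into at most $m$ half-open intervals, called cells. A *chain* is a choice of cells $[a_k,b_k)\in\mathcal P_k$ with $a_{k-1}<b_k$ for $2\le k\le D$. Let $\lceil y\rceil_k$ be the smallest endpoint of $\mathcal Q_k$ that is at least $y$. Define
$$Z_0=\sum_{\rm chains}\exp\Big(\sum_{k=1}^D(b_k-a_k)\Big),\qquad
Z=\sum_{\rm chains}\exp\Big(b_1+\sum_{k=2}^D\lceil b_k-a_{k-1}\rceil_k-a_D\Big).$$
Without the rounding, $Z$ would equal $Z_0$. Hence $Z\ge Z_0$.

**Lemma 2.1.** *Let $g=r^{-1}\log6$ and $T=\log N-2gD>0$. Let $M\in\ell_2$ have resolution $N$. There is $c_1=c_1(d,r)>0$ with the following properties.*

(i) *If $M$ has the form* (2.2), *then $\|M\|^2\ge c_1e^TZ_0$ for partitions $\mathcal P_k$ determined by $M$.*

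(ii) *If $M$ has the form* (2.1), *then $\|M\|^2\ge c_1e^TZ$. Here $\mathcal Q_k$ is the partition $\mathcal P_1$ of the array obtained by exchanging $n_1$ and $n_k$.*

Let $\ell_k(\sigma)$ be the length of the cell of $\mathcal P_k$ containing $\sigma$, and put $\ell=T/m$.

**Lemma 2.2.** *Suppose that $\ell\ge c_0$ for a fixed $c_0>0$.*

(i) *We have $Z_0\ge c\,m\,\max\{1,m\ell^{-1/2}\}^{D-1}e^{D\ell}$.*

(ii) *If $\ell\ge2$ and $Z_0\le m^De^{D\ell}$, then every interval $\Gamma\subseteq[0,T)$ of length $|\Gamma|\ge m$ satisfies*
$$\frac1{|\Gamma|}\int_\Gamma\sum_{k=1}^D(\ell_k-\ell)\le C\log\ell .$$

Part (i) already gives the right exponent. To obtain the factor $m^{d-1}$ we have to use the rounding in $Z$.

**Theorem 2.1.** *For $1\le m\le L$,*
$$R_\epsilon(\mathcal S_m)\ge c\,(m^{d-1}\epsilon^2)^{2r/(2r+d_m)}.$$

### 2.2. An optimal estimator by extrapolation

Define $N$ by
$$N^{2r+d_m}=(m^D\epsilon^2)^{-1}.\tag{2.4}$$
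For $1\le n<N$, let $\alpha(n)=\lfloor m\log n/\log N\rfloor$. Consider the one-parameter family of product kernel estimators
$$\widehat f_t(x)=\int\prod_{k=1}^dA_t(x_k,y_k)\,dY(y),\qquad A_t(x,y)=\sum_{n<N}t^{\alpha(n)}e_n(x)e_n(y).$$
At $t=1$ this is the full tensor product projection, whose variance is far too large. We evaluate it at the small values $t_\nu=\nu m^{-2}N^{-d/2}$ and extrapolate to $t=1$:
$$\widehat f^{(m)}=\sum_{\nu=1}^m\gamma_\nu\widehat f_{t_\nu},\qquad\gamma_\nu=\prod_{\nu'\ne\nu}\frac{1-t_{\nu'}}{t_\nu-t_{\nu'}}.\tag{2.5}$$
Extrapolation restores the terms of degree less than $m$ in $t$, and these include the hyperbolic cross. The other terms remain suppressed.

**Theorem 2.2.** *For $1\le m\le L$, the estimator $\widehat f^{(m)}\in\mathcal S_m$ satisfies*
$$\sup_{f\in\mathcal F}E\|\widehat f^{(m)}-f\|_{L_2}^2\le C\,(m^{d-1}\epsilon^2)^{2r/(2r+d_m)}.$$

**Corollary 2.1.** *For fixed $m$, the optimal rate in $\mathcal S_m$ is $\epsilon^{4r/(2r+1+(d-1)/m)}$. For $m=m_\epsilon$, we have*
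$$R_\epsilon(\mathcal S_m)=O\big((L^{d-1}\epsilon^2)^{2r/(2r+1)}\big)$$
*if and only if $\liminf_{\epsilon\to0}m_\epsilon/L>0$.*

**Remark 1.** The weights in (2.5) are large and alternate in sign. Complex arithmetic avoids this cancellation. Take $t_\nu=N^{-1/(2m)}e^{2\pi\mathrm i\nu/m}$, so that $\gamma_\nu=m^{-1}\sum_{s=0}^{m-1}t_\nu^{-s}$. A term of degree $s$ is then multiplied by $N^{-\lfloor s/m\rfloor/2}$. The estimator is real and has resolution $N$, and
$$\|M\|^2\le m^DN^{d/m}\sum_{s=0}^{m-1}N^{s/m}\le Cm^DN^{d_m}.$$
Moreover, $|\gamma_\nu|^2\le Cm^{-2}N^{1-1/m}$ and $\|A_{t_\nu}\|_{L_2}^2\le mN^{1/m}$. Hence even the sum of the variances of the $m$ separate terms is $O(\epsilon^2m^DN^{d_m})$.

## 3. Two Other Ways of Combining Univariate Smoothers

We first restrict the factors to projections. Let $P_j$, $j\ge0$, project onto $e_1,\dots,e_{2^j}$. Let $\mathcal C_m$ consist of the estimators with operator
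$$\sum_{j\in\mathcal J}\gamma_jP_{j_1}\otimes\cdots\otimes P_{j_d},\qquad\#\mathcal J\le m,$$
with arbitrary real weights. This includes the combination technique.

**Theorem 3.1.** *For $\mathcal F=\mathcal E$ and all $m\ge1$,*
$$R_\epsilon(\mathcal C_m)\ge c\,(L^{d-1}\epsilon^2)^{2r/(2r+d_m')},\qquad d_m'=1+d^{-1}m^{-1/(d-1)}.$$

With product projections, therefore, the minimax rate requires of order $L^{d-1}$ terms. The saving in Corollary 2.1 cannot be obtained by a better choice of boxes or weights.

Next we enlarge the class to $\mathcal T_m$. A kernel (2.2) can expand into $m^{d-1}$ products, so one might expect a better exponent. The gain is in fact only logarithmic.

**Theorem 3.2.** *For $1\le m\le L$ and $\mu=\max\{1,m^{3/2}L^{-1/2}\}$,*
$$R_\epsilon(\mathcal T_m)\asymp(m\,\mu^{d-2}\epsilon^2)^{2r/(2r+d_m)}.$$

**Remark 2.** Together with Section 2, this gives
$$R_\epsilon(\mathcal S_m)/R_\epsilon(\mathcal T_m)\asymp\min\{m,(L/m)^{1/2}\}^{2r(d-2)/(2r+d_m)}.$$
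The ratio is bounded for fixed $m$ and for $m\asymp L$. It is largest at $m\asymp L^{1/3}$.

## 4. Discussion

### 4.1. Why the three classes differ

Each of the $d-1$ cuts between consecutive variables can distinguish only $m$ ranges of resolution levels. Rounding to these ranges costs a factor of about $N^{1/m}$ in variance at each cut, which explains $d_m$. Matrix-valued kernels can use slightly different ranges at different cuts, and so reduce the number of chains that contribute. In a sum of $m$ products, each single variable is also limited to $m$ ranges. The resulting extra rounding cancels that gain.

### 4.2. Scope of the results

The lower bounds require no smoothness, positivity or translation invariance. They cover any linear combination of product kernels with deterministic bandwidths, and the bandwidth in direction $k$ may vary with $x_k$. They concern $L_2$ risk in a fixed dimension. They do not cover kernels chosen from the data, and hence they do not restrict thresholding.

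## 5. Proofs

**Proof of Lemma 2.1.** Put $S=\log N$. For functions on $\mathbb N^k$ let $\|v\|_*=\sup_n|v(n)|/w(n)^r$, so that the constant function $\mathbf 1$ has norm one.

Let $V_k$ be the span of the sections $M(\cdot,n_{k+1},\dots,n_d)$. Let $U_k$ be the span of the univariate sections of $M$ in the $k$th variable. Both spaces are finite-dimensional and carry the $\ell_2$ norm. In both cases of the lemma $\dim V_k\le m$, and in case (ii) also $\dim U_k\le m$. Define
$$H_k(s)=\min\{\|v\|^2:\ v\in V_k,\ \|\mathbf 1-v\|_*\le e^{-rs}\},$$
and define $G_k(s)$ in the same way from $U_k$. These functions are nondecreasing. They are finite at $S$, as is seen by freezing the other indices at 1. Note that $H_1=G_1$.

For $s\ge g$, a competitor in $G_k(s)$ is at least $5/6$ on $\{n\le e^{s-g}\}$. Hence
$$G_k(s)\ge ce^s\qquad(s\ge g).\tag{5.1}$$
If $[z,z')$ is a cell given by Lemma A.1 for $U_k$, then (5.1) and part (i) of that lemma yield
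$$G_k(y+g)\ge G_k(z+g)\ge ce^{z'}\qquad(z\le y<z').\tag{5.2}$$

Now let $k\ge2$, and take the points $z_i$ and functionals $\psi_i$ of Lemma A.1 for $V_{k-1}$. For a competitor $v$ in $H_k(s)$, put $v^{(i)}(n)=\psi_i(v(\cdot,n))$. On the finite-dimensional space $V_{k-1}$, the functional $\psi_i$ is a linear combination of point evaluations. Thus $v^{(i)}\in U_k$. Also
$$|1-v^{(i)}(n)|\le e^{r(z_i+g)}\|\mathbf 1-v(\cdot,n)\|_*\le e^{-r(s-z_i-g)}n^r.$$
Apply Lemma A.1(ii) to $v(\cdot,n)$ and sum over $n$. This gives
$$2H_k(s)\ge\sum_iH_{k-1}(z_i+g)\,G_k(s-z_i-g).\tag{5.3}$$

Define $\mathcal P_k$ by shifting the partition of Lemma A.1 for $V_k$ to the left by $2g(k-1)$ and intersecting with $[0,T)$. In case (ii), $\mathcal Q_k$ is then the unshifted partition for $U_k$, intersected with $[0,T)$.

If $I=[a,b)\in\mathcal P_k$ comes from the cell with left endpoint $z$, put $\eta_k(I)=H_k(z+g)$. By (5.2), $\eta_1(I)\ge ce^b$. For $2\le k\le D$, Lemma A.1(i) gives $36\eta_k(I)\ge H_k(s)$ for all $s<b+2g(k-1)$. Let $s$ increase to this value in (5.3), and use (5.2). In case (ii) we get
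$$\eta_k(I)\ge c\sum_{I'=[a',b')\in\mathcal P_{k-1}:\ a'<b}\eta_{k-1}(I')\exp\lceil b-a'\rceil_k .$$
In case (i), (5.1) gives the same inequality without rounding. Finally, (5.3) with $k=d$ and $s=S=T+2gD$ gives
$$\|M\|^2\ge H_d(S)\ge c\sum_{I=[a,b)\in\mathcal P_D}\eta_D(I)e^{T-a}.$$
Substituting these inequalities into each other proves the lemma. ∎

**Proof of Lemma 2.2.** The function $\varphi(x)=x-\log x$ is convex. It satisfies $\varphi(x)\ge\varphi(\ell)-C$ for all positive $x\ge\ell-1$. Since $\int_0^T1/\ell_k\le m$, the mean of $\ell_k$ over $[0,T)$ is at least $\ell$.

Cells containing points $\sigma_1\le\dots\le\sigma_D$ form a chain. Taking equal points and using Jensen's inequality, we obtain
$$Z_0\ge\int_0^T\frac{\exp\sum_k\ell_k(\sigma)}{\ell_1(\sigma)}\,d\sigma\ge c\,\frac T\ell\,e^{D\ell}=c\,m\,e^{D\ell}.\tag{5.4}$$
We also have
$$Z_0\ge\int_{0<\sigma_1<\dots<\sigma_D<T}\exp\sum_k\varphi(\ell_k(\sigma_k))\,d\sigma.$$
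Let $\Gamma$ have left endpoint $x_0$, and let $0<\omega\le1$. Restrict the integral to the points
$$\sigma_k=x_0+|\Gamma|\tau^{\beta_k},\qquad0<\tau<1,\quad1=\beta_D<\dots<\beta_1<1+\omega.$$
The Jacobian is $|\Gamma|^D\prod_{k<D}(\tau^{\beta_k}|\log\tau|)$, and $\int_0^1\log(\tau^\beta|\log\tau|)\,d\tau\ge-3$ for $\beta\le2$. Jensen's inequality in $\tau$ gives
$$Z_0\ge c|\Gamma|^D\omega^{D-1}\exp\sum_k\inf_{1\le\beta\le1+\omega}\varphi(\lambda_k(\beta)),\qquad\lambda_k(\beta)=\int_0^1\ell_k(x_0+|\Gamma|\tau^\beta)\,d\tau.\tag{5.5}$$

For (i), take $\Gamma=[0,T)$ and $\omega=\min\{1,\ell^{-1/2}\}$. By the Cauchy–Schwarz inequality,
$$\frac{\lambda_k(\beta)}\ell\ge\lambda_k(\beta)\int_0^1\frac{\beta\tau^{\beta-1}}{\ell_k(T\tau^\beta)}\,d\tau\ge\frac{4\beta}{(1+\beta)^2}\ge1-\omega^2.$$
Hence $\lambda_k(\beta)\ge\ell-1$ and $Z_0\ge cm^D\omega^{D-1}e^{D\ell}$. Together with (5.4), this proves (i).

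For (ii), take $\omega=1/\ell$. For uniform $\tau$, the density of $\tau^\beta$ is at least $1/\beta\ge1-1/\ell$. Moreover, $\varphi(x)\ge(1-1/\ell)x-\log\ell$. So (5.5) implies
$$m^De^{D\ell}\ge c\,m^D\ell^{1-2D}\exp\Big((1-1/\ell)^2\frac1{|\Gamma|}\int_\Gamma\sum_k\ell_k\Big).$$
Taking logarithms proves (ii). ∎

**Proof of Theorem 2.1.** Choose $N$ by (2.4). Then $T\asymp L$, $\ell\ge c_0$ and $e^{T+D\ell}\asymp N^{d_m}$. It suffices to show that every array $M$ of the form (2.1) with resolution $N$ satisfies
$$\|M\|^2\ge c\,m^De^{T+D\ell}.\tag{5.6}$$
If $m$ or $\ell$ is below a given constant, this follows from Lemmas 2.1 and 2.2(i). We therefore assume that both are sufficiently large. We may also assume $\|M\|^2\le c_1m^De^{T+D\ell}$. For every ordering of the variables we then have
$$Z_0\le m^De^{D\ell}.\tag{5.7}$$
We shall deduce that $Z\ge cm^De^{D\ell}$, which gives (5.6).

*Step 1: most cells have length close to $\ell$.* Write the cells of $\mathcal P_k$ as $[z^k_j,z^k_{j+1})$, $j=0,1,\dots$, and their lengths as $\ell+u_k(j)$. Then
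$$\sum_ju_k(j)^2+(m-\#\mathcal P_k)\ell^2=\int_0^T(\ell_k-\ell)\le CT\log\ell.\tag{5.8}$$
The equality follows by expanding the squares. The inequality follows from Lemma 2.2(ii), because the left side is nonnegative for every $k$. Exchanging variables gives the same bound for each $\mathcal Q_k$.

For $0<x\le\ell$, the cells whose length differs from $\ell$ by more than $x$ therefore have
$$\text{number}\le CTx^{-2}\log\ell,\qquad\text{total length}\le CT\ell x^{-2}\log\ell.\tag{5.9}$$
Put $\zeta=1/(4d)$ and $\chi=m\ell^{-1}\log\ell$. Call a cell *normal* if its length is within $\zeta\ell$ of $\ell$. Each partition has at most $C\chi$ abnormal cells, of total length at most $C\chi\ell$.

*Step 2: the effect of rounding.* Call an index $i$ of $\mathcal P_k$ *regular* if the cells $i-D,\dots,i+D$ exist and are normal. For such an index put
$$\rho_k(i)=z^k_{i+k}-z^k_{i+k-D}.$$
This is the length of a run of $D$ consecutive cells. For a chain with indices $(i_1,\dots,i_D)$ and $2\le j\le D$, put
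$$y_j(s)=z^j_{i_j+1+s}-z^{j-1}_{i_{j-1}+s}.$$
Call the chain *regular* if all its indices are regular and, for each $j$, we have $y_j(0)\ge\ell$ and no abnormal cell of $\mathcal Q_j$ lies within distance $\ell$ of $y_j(0)$. In that case
$$|y_j(s)-y_j(0)|\le2D\zeta\ell<\ell/2\qquad(|s|\le D).$$
In particular, adding the same $s$ to all indices gives another chain.

Fix $k$ and a regular chain. We claim that one of these shifted chains contributes at least $\exp\rho_k(i_k)$ to $Z$. Let $s_j=j-1$ for $j\le k$ and $s_j=j-1-D$ for $j>k$, so that $s_1=s_{D+1}=0$.

Suppose first that $\lceil y_j(0)\rceil_j\ge y_j(s_j)$ for all $j$. Then the exponent of the unshifted chain is at least
$$\sum_{j=1}^D\big(z^j_{i_j+1+s_j}-z^j_{i_j+s_{j+1}}\big)=\rho_k(i_k),$$
since all terms with $j\ne k$ vanish.

Otherwise, for some $j$, an endpoint $q$ of $\mathcal Q_j$ satisfies $y_j(0)\le q<y_j(s_j)$. The cell beginning at $q$ is normal, so
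$$\lceil y_j(s_j)\rceil_j-y_j(s_j)\ge(1-\zeta-2D\zeta)\ell.$$
The chain shifted by $s_j$ then has exponent at least
$$D(1-\zeta)\ell+(1-\zeta-2D\zeta)\ell\ge D(1+\zeta)\ell\ge\rho_k(i_k).$$
This proves the claim. Any chain arises from at most $2D+1$ regular chains in this way. Hence, for every $k$,
$$Z\ge c\sum_{\text{regular chains}}\exp\rho_k(i_k).\tag{5.10}$$

*Step 3: counting regular chains.* Put $\Delta_k(i)=\min\{z_i^k,T-z_i^k\}$. Call $i$ *good* if it is regular and $\Delta_k(i)\ge C_2(1+\chi)\ell$, where $C_2$ is a large constant.

A good index with $\Delta=\Delta_k(i)$ belongs to at least $c(\Delta/\ell)^{D-1}$ regular chains. To see this, choose the other indices successively, moving away from $k$ and requiring $\ell\le y_j(0)\le\Delta/d$. At each stage the relevant endpoint ranges over a subinterval of $[0,T]$ of length $\Delta/d-\ell$. By Step 1, at least $c\Delta/\ell-C(1+\chi)$ regular indices are available. Their endpoints are at least $\ell/2$ apart, so an abnormal cell $I\in\mathcal Q_j$ excludes at most $2|I|/\ell+5$ of them. This excludes at most $C\chi$ indices in all. If $C_2$ is large, at least a constant multiple of $\Delta/\ell$ choices remain.

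Let $\mathcal G_k$ be any set of at least $m/2$ good indices. The $j$th smallest value of $\Delta_k$ on $\mathcal G_k$ is at least $cj\ell$. Thus the geometric mean of $\Delta_k/\ell$ over $\mathcal G_k$ is at least $cm$. By (5.10) and Jensen's inequality,
$$Z\ge c\,m^D\exp\Big(\frac1{\#\mathcal G_k}\sum_{i\in\mathcal G_k}\rho_k(i)\Big).$$
It remains to choose these sets so that
$$\sum_{k=1}^D\sum_{i\in\mathcal G_k}(\rho_k(i)-D\ell)\ge-Cm,\tag{5.11}$$
because then at least one $k$ gives the required bound on $Z$. The left side equals $\sum_{k,j}c_{kj}u_k(j)$, where $c_{kj}\in\{0,\dots,D\}$ counts the selected runs containing cell $j$.

*Step 4: the case $m\le\ell^{0.9}$.* By (5.8), every $\mathcal P_k$ has exactly $m$ cells, and $\max_j|u_k(j)|=o(\ell)$ as $\ell\to\infty$. For a sufficiently large constant $j_0$, take
$$\mathcal G_k=\{i:\ j_0\le i+k-D\le m-j_0\}.$$
Then $c_{kj}=c_j$ does not depend on $k$. It equals $D$ unless $j$ is within a bounded distance of $0$ or $m$.

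For each of these exceptional $j$, the $j$th cell of every $\mathcal P_k$ contains $(j+1/2)\ell$. So $(j,\dots,j)$ is a chain, and (5.7) gives $\sum_ku_k(j)\le D\log m$. Since $\sum_ju_k(j)=0$,
$$\sum_{k,j}c_ju_k(j)=-\sum_j(D-c_j)\sum_ku_k(j)\ge-C\log m.$$
This proves (5.11).

*Step 5: the case $m>\ell^{0.9}$.* Put $\delta=\ell^{-0.1}$ and $\Gamma_0=[\delta T,(1-\delta)T)$. Let $\mathcal G_k$ consist of the regular indices $i$ for which the cells $i-D,\dots,i+D$ lie in $\Gamma_0$. As $1+\chi\le Cm\ell^{-0.9}$, these indices are good, and there are at least $m/2$ of them.

Let $\theta_{kj}$ be the fraction of cell $j$ of $\mathcal P_k$ lying in $\Gamma_0$. We have $\int_0^T(1-\ell/\ell_k)\ge0$ and $1-\ell/\ell_k\le(\ell_k-\ell)/\ell$. Applying Lemma 2.2(ii) to the two intervals outside $\Gamma_0$ gives
$$\sum_{k,j}\theta_{kj}u_k(j)=\sum_k\int_{\Gamma_0}(1-\ell/\ell_k)\ge-C\delta m\log\ell\ge-Cm.$$
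Now $c_{kj}\le D\theta_{kj}$. Equality holds outside a set $E_k$ of at most $C(1+\chi)$ cells, all of which meet $\Gamma_0$. So (5.11) follows if $\sum_{j\in E_k}u_k(j)_+\le Cm$.

Divide each of the two outer intervals into $D$ equal pieces. By (5.9), the cells whose length differs from $\ell$ by more than $\ell^{0.6}$ have total length $o(\delta T)$. In every partition, each piece therefore meets at least $c\delta m$ of the remaining cells.

Take a cell of $\mathcal P_k$ meeting $\Gamma_0$. Complete it to a chain by choosing one of these remaining cells of $\mathcal P_{k'}$ for each $k'\ne k$, meeting the $k'$th left piece if $k'<k$ and the $k'$th right piece if $k'>k$. There are at least $(c\delta m)^{D-1}$ choices. By (5.7),
$$\sum_{j\in E_k}e^{u_k(j)}\le m(c\delta)^{1-D}e^{D\ell^{0.6}}\le m\,e^{\ell^{2/3}}.$$
Since $u_+\le\ell^{2/3}+\exp(u-\ell^{2/3})$, we conclude that
$$\sum_{j\in E_k}u_k(j)_+\le C(1+\chi)\ell^{2/3}+m\le Cm.$$
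This proves (5.11) and the theorem. ∎

**Proof of Theorem 2.2.** Let $p(s)=\sum_\nu\gamma_\nu t_\nu^s$. Interpolation is exact for polynomials of degree less than $m$, so $p(s)=1$ for $s<m$. For $s\ge m$, the remainder formula gives
$$1-p(s)=\prod_\nu(1-t_\nu)\cdot[t_1,\dots,t_m,1]\,t^s.$$
The divided difference on the right is the sum of all monomials in $t_1,\dots,t_m$ of degree at most $s-m$. It lies between $1$ and $\prod_\nu(1-t_\nu)^{-1}$. Hence
$$0\le p(s)\le\sum_\nu t_\nu\le N^{-d/2}\qquad(s\ge m).$$

The estimator is diagonal, with $M(n)=p(\sum_k\alpha(n_k))$ if all $n_k<N$ and $M(n)=0$ otherwise. Thus $0\le M\le1$, and $M(n)=1$ whenever $w(n)<N$. So $M$ has resolution $N$.

To count the $n$ with $\sum_k\alpha(n_k)<m$, fix $\alpha_k=\alpha(n_k)$ for $k\le D$. There are at most $m^D$ choices. For each of them,
$$n_k<N^{(\alpha_k+1)/m}\quad(k\le D),\qquad n_d<N^{1-(\alpha_1+\dots+\alpha_D)/m},$$
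which leaves at most $N^{d_m}$ values of $n$. All other indices together contribute at most $1$ to $\|M\|^2$. Therefore $\|M\|^2\le m^DN^{d_m}+1$, and the assertion follows from (2.3) and (2.4). ∎

**Proof of Corollary 2.1.** The first statement is immediate. Let $m\le L$, $x=L/m$ and $\vartheta=2r/(2r+1)$. We have $\vartheta-2r/(2r+d_m)\asymp1/m$ and $\log(1/(m^D\epsilon^2))\asymp L$. Therefore
$$c\,x^{-D\vartheta}e^{cx}\le R_\epsilon(\mathcal S_m)/(L^D\epsilon^2)^\vartheta\le Ce^{Cx}.$$
The ratio is bounded if and only if $x$ is bounded. For $m>L$, use $\mathcal S_m\supseteq\mathcal S_{\lfloor L\rfloor}$. ∎

**Proof of Theorem 3.1.** Let $N^{2r+d_m'}=(L^D\epsilon^2)^{-1}$, and suppose that $M$ has resolution $N$. Write $|j|=j_1+\dots+j_d$. On the block $\{n:2^{j_k-1}<n_k\le2^{j_k}\text{ for all }k\}$, which has at least $2^{|j|-d}$ points, $M$ takes the value $M_j=\sum_{j'\ge j}\gamma_{j'}$.

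Let $J$ be the largest integer with $(2^J/N)^r\le1/2$. There are at least $J^D/D!$ indices with $|j|=J$, and each has $M_j\ge1/2$. We claim that
$$\|M\|^2\ge cJ^D2^{J+b},\qquad b=\lfloor Jd^{-1}m^{-1/D}\rfloor.$$
This is clear for $b=0$. For $b\ge1$, each point of $\mathcal J$ lies in at most $b^D$ of the cubes $j+\{0,\dots,b-1\}^d$ with $|j|=J$. Since $mb^D\le J^D/(2\,D!)$, at least half of these cubes miss $\mathcal J$. For such a cube, inclusion–exclusion gives
$$\sum_{v\in\{0,1\}^d}(-1)^{|v|}M_{j+bv}=0.$$
Hence $|M_{j+bv}|\ge2^{-d-1}$ for some $v\ne0$. Each block is obtained from at most $2^d$ indices $j$, and the claim follows.

Thus $\|M\|^2\ge cL^DN^{d_m'}$, which proves the theorem. ∎

**Proof of Theorem 3.2.** Let $N^{2r+d_m}=(m\mu^{D-1}\epsilon^2)^{-1}$, so that $S=\log N\asymp L$. At resolution $N$, Lemmas 2.1(i) and 2.2(i) give $\|M\|^2\ge cm\mu^{D-1}N^{d_m}$. This proves the lower bound.

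For the upper bound we let the matrix indices record a rounded partial sum. Recording partial sums in this way is standard for tensor trains; see Bachmayr, Götte and Pfeffer (2022). In this construction put $\ell=S/m$ and $B=\min\{m,\ell,\sqrt\ell\}$, so that $m/B\asymp\mu$. Let $\kappa_1=1$, $\kappa_D=-1$, and $\kappa_k=0$ otherwise. For $1\le k\le D$ define
$$z_i^k=i\ell+\kappa_kB\,\frac{i(i-m)}{2m},\qquad0\le i\le m.$$
These points increase from $0$ to $S$, with gaps $\ell+\kappa_kB(2i+1-m)/(2m)$.

Given $n$, start with $s_d=S$. For $k=d,\dots,2$, reject $n$ if $s_k\le\log n_k$. Otherwise define $i_{k-1}$ and $s_{k-1}$ by
$$z^{k-1}_{i_{k-1}}<s_k-\log n_k\le z^{k-1}_{i_{k-1}+1}=s_{k-1}.$$
Finally, accept $n$ if $\log n_1<s_1$.

Each transition depends only on $n_k$ and on one of $m$ states. The indicator $M$ of acceptance is therefore a product of zero-one matrices of the form (2.2). Since we always round upwards, every $n$ with $w(n)<N$ is accepted. So $M$ has resolution $N$.

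For given states, the number of accepted $n$ is at most
$$e^{s_1}\prod_{k=2}^d\exp\big(s_k-z^{k-1}_{i_{k-1}}\big)=N^{d_m}\exp\big(B(i_1-i_D)/m\big).$$
The states can occur only if $z^{k-1}_{i_{k-1}}<z^k_{i_k+1}$ for $2\le k\le D$. As $|z_i^k-i\ell|\le Bm/8$, this forces
$$i_{k-1}-i_k\le1+Bm/(4\ell)\le2m/B.$$
Summing over $i_D$ and over these $D-1$ differences, we find
$$\|M\|^2\le mN^{d_m}\Big(\sum_{q\in\mathbb Z,\ q\le2m/B}e^{Bq/m}\Big)^{D-1}\le Cm\mu^{D-1}N^{d_m}.$$
Now apply (2.3). ∎

## Appendix

**Lemma A.1.** *Let $(X,\|\cdot\|_*)$ be a real normed space with an element $\mathbf 1$ of norm one. Let $V\subseteq X$ be a finite-dimensional subspace with a Euclidean norm $\|\cdot\|$. Put $g=r^{-1}\log6$ and*
$$h(s)=\min\{\|v\|:\ v\in V,\ \|\mathbf 1-v\|_*\le e^{-rs}\},$$
*with $\min\emptyset=\infty$. Suppose that $S>g$ and $h(S)<\infty$. Then there are points $0=z_0<\dots<z_p=S-g$, with $p\le\dim V$, such that the numbers $h_i=h(z_i+g)$, $0\le i<p$, have the following properties.*

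(i) *For $s<z_{i+1}$, we have $h(s)\le6h_i$.*

(ii) *There are linear functionals $\psi_i$ on $X$, with $\psi_i(\mathbf 1)=1$ and dual norms $\|\psi_i\|_*\le e^{r(z_i+g)}$, such that*
$$\sum_{i<p}h_i^2\psi_i(v)^2\le2\|v\|^2\qquad(v\in V).$$

**Proof.** The function $h$ is nondecreasing, and it is positive for $s>0$. Starting from $z_0=0$, put
$$z_{i+1}=\min\big\{S-g,\ \sup\{s:h(s)\le6h_i\}\big\}$$
until $S-g$ is reached. Then (i) holds. For $i+1<p$ we have $z_{i+1}\ge z_i+g$ and $h_{i+1}\ge6h_i$. Let $v_i$ attain the minimum defining $h_i$.

We use the following consequence of the Hahn–Banach theorem. If the set $\{v\in V:\|v\|\le\beta\}$ misses the open ball $\{x:\|\mathbf 1-x\|_*<e^{-rs}\}$, then some functional $\phi$ satisfies
$$\phi(\mathbf 1)=1,\qquad\beta\|\phi|_V\|+e^{-rs}\|\phi\|_*\le1.\tag{A.1}$$

By the definition of $z_i$, this applies with $s=z_i$ and $\beta=6h_{i-1}$, where $h_{-1}=0$. The resulting functionals satisfy
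$$|\phi_i(v_j)|\le6^{j-i}\quad(j<i),\qquad|1-\phi_i(v_j)|\le6^{i-j-1}\quad(j\ge i).$$
So $(\phi_i(v_j))$ differs from the upper triangular matrix of ones by a matrix with absolute row sums at most $2/5$. The inverse of that triangular matrix has absolute row sums at most $2$. Hence $(\phi_i(v_j))$ is invertible, and $p\le\dim V$.

We can also apply (A.1) with $s=z_i+g$ and $\beta=h_i$. Indeed, a point common to the two sets could be shrunk slightly, contradicting the minimality of $h_i$. Call the resulting functional $\psi_i$. Then
$$\psi_i(v_i)\ge1-e^{-r(z_i+g)}\|\psi_i\|_*\ge\|v_i\|\,\|\psi_i|_V\|.$$
This is the case of equality in the Cauchy–Schwarz inequality. Therefore $h_i\psi_i=\langle\cdot,x_i\rangle$ on $V$, where $x_i$ is a multiple of $v_i$ of norm at most one. For $j>i$,
$$|\langle x_i,x_j\rangle|\le h_i|\psi_i(v_j)|/h_j\le2\cdot6^{i-j}.$$
The Gram matrix of the $x_i$ thus has absolute row sums at most $9/5$. Its operator norm is at most $2$, which is (ii). ∎
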